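\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\mg}{\mathcal G}
\newcommand{\mw}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\rbcml}[2]{\mathrm{RBCML}(#1,#2)}
\newcommand{\rum}{\mathrm{RUM}}
\newcommand{\cll}{\mathrm{CLL}}
\newcommand{\kl}{\mathrm{KL}}

\title{A Short Proof of the Characterization of Consistent\\ Composite Marginal Likelihood Methods for Random Utility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao and Xia (2018) determined which \emph{rank-breaking-then-composite-marginal-likelihood (RBCML)} estimators are consistent for the \emph{Plackett-Luce} model and for a class of symmetric \emph{random utility models (RUMs)}. We give a short and self-contained proof of their characterization, under the same hypotheses. Necessity follows for both models from one linear identity, obtained by sending the mean of one alternative to infinity. Sufficiency follows by writing the objective as a constant minus a sum of binary Kullback-Leibler divergences. The proof needs neither an induction on the number of alternatives nor concavity of the objective.
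\end{abstract}

\section{Introduction}

Which pairwise comparisons can be extracted from rank data without distorting the estimate is a basic question in rank aggregation. In a \emph{random utility model (RUM)}~\citep{Thurstone27}, an agent ranks $m$ alternatives by sorting noisy versions of their mean utilities. Gumbel noise gives the \emph{Plackett-Luce model}~\citep{Luce59,Plackett75}. The likelihood of a full ranking is usually hard to compute, so many estimators break rankings into pairs and fit only the pairwise probabilities.

The framework $\rbcml{\mg}{\mw}$ of \citet{ZX18} describes such an estimator by two sets of weights. The \emph{breaking} $\mg$ gives weight $g_{kl}$ to the comparison between positions $k<l$. The \emph{CML-weight vector} $\mw$ gives weight $w_{ij}$ to the event that alternative $i$ beats alternative $j$. The main result of \citet[Theorems 8 and 9]{ZX18} is the following characterization.

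\medskip
\noindent\emph{Consistency holds exactly when $\mw$ is connected and symmetric and $\mg$ has the right form. For Plackett-Luce, $g_{kl}$ must depend only on $k$. For symmetric log-concave noise with light tails, such as Gaussian noise, $g_{kl}$ must be constant.}
\medskip

\noindent{\bf Our Contributions.} We give a simpler proof of this characterization (Theorems~\ref{thm:pl} and~\ref{thm:rum}). The idea is to let one very strong alternative $i$ share the positions $k,\ldots,k+s$ with a set $S$ of $s$ equally weak alternatives. When $i$ beats a given $j\in S$, it is typically first among them, and $j$ is equally likely to be in any of the other positions. When $j$ beats $i$, typically $j$ is first and $i$ is second. The first order condition therefore becomes
\[
\Big(\sum_{j\in S}w_{ij}\Big)\frac{g_{k,k+1}+\cdots+g_{k,k+s}}{s}=\Big(\sum_{j\in S}w_{ji}\Big)g_{k,k+1}.
\]
From this identity one reads off that $\mw$ is symmetric and that $g_{kl}$ depends only on $k$. The argument only needs the \emph{left} tail of the noise to be light, so it treats Gumbel and Gaussian noise together. If the noise is symmetric, reversing the rankings shows that $g_{kl}$ also depends only on $l$. The same calculation proves Zhao and Xia's Theorem~7, in which the alternatives have different noise distributions (Theorem~\ref{thm:mixed}).

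\medskip
\noindent{\bf Related Work and Discussions.} Consistent breakings were characterized for generalized method-of-moments estimators by \citet{Azari13,Azari14}. \citet{KO16} proved that weighted unions of position-$k$ breakings are consistent for Plackett-Luce with uniform $\mw$. \citet{HX23} studied the uniform breaking when the number of alternatives grows. The only earlier proof of the characterization for RBCML that we know of is the original one, which rests on eleven lemmas and on the seven theorems that precede it. Table~\ref{tab:summary} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{7.2cm}|p{4.1cm}|}
\hline
Step & \citet{ZX18} & This paper\\
\hline
Sufficiency & Strict concavity of the objective, which for general RUMs uses the equality case of the Pr\'ekopa-Leindler inequality & Each pair is treated separately (Lemma~\ref{lem:suff})\\
\hline
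Necessity for $\mg$ & Two inductions on $m$, sums and differences of breakings, and three separate inconsistency computations & One identity (Lemma~\ref{lem:identity})\\
\hline
Necessity for $\mw$ & Reduction to uniform $\mw$ by averaging over relabelings, and a further limiting argument & The same identity\\
\hline
\end{tabular}
\caption{The original proof vs.\ the proof in this paper.\label{tab:summary}}
\end{table}

Several of our ingredients are known. Isolating consecutive positions by sending means to $\pm\infty$, and reversing the rankings, are the ideas of Lemmas~6 and~5 of \citet{ZX18}; we believe that both go back to \citet{Azari14}. The sufficiency argument is a form of the classical one of \citet{Wald49}, and a Kullback-Leibler view of rank-breaking appears in \citet[Proposition~3.2]{HX23}. The property of position-$k$ breakings used in the ``if'' direction of Theorem~\ref{thm:pl} is known from \citet{Azari13,Azari14} and \citet{KO16}. We prove each of these steps here. What is new is the identity and its use for both models and both sets of weights.

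\section{Preliminaries}

The alternatives are $1,\ldots,m$, where $m\ge2$. A \emph{profile} $P$ consists of $n$ rankings, drawn independently from the following model.

\begin{dfn}[Random utility models]
Let $\pi_1,\ldots,\pi_m$ be continuous and everywhere positive densities on $\R$. In $\rum(\pi_1,\ldots,\pi_m)$ with parameter $\vec\theta$, the alternatives are ranked in decreasing order of $u_i=\theta_i+\eps_i$, where the $\eps_i\sim\pi_i$ are independent. We write $\rum(\pi)$ if every $\pi_i$ equals $\pi$. The model is \emph{symmetric} if every $\pi_i$ is an even function.
\end{dfn}

Only the differences $\theta_i-\theta_j$ matter, so parameters are normalized by $\theta_m=0$. Any other vector in $\R^m$ stands for its normalization. Let $\Phi_{ij}$ be the CDF of $\eps_j-\eps_i$, which is a continuous increasing bijection from $\R$ to $(0,1)$. The probability that $i$ beats $j$ is
\[
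p_{ij}(\vec\theta)=\Pr(u_i>u_j)=\Phi_{ij}(\theta_i-\theta_j)=1-p_{ji}(\vec\theta).
\]
The next definition names the hypothesis of Theorems~7 and~9 of \citet{ZX18}.

\begin{dfn}[Left-light densities]
A density $\pi$ is \emph{left-light} if $(\ln\pi)'(x)$ is non-increasing and tends to $\infty$ as $x\to-\infty$.
\end{dfn}

Let $\pi_i$ be left-light, with CDF $F_i$. We record two consequences. First, $\pi_i(x-1)/\pi_i(x)\le e^{-(\ln\pi_i)'(x)}$, so by l'H\^opital's rule
\begin{equation}\label{eq:tail}
F_i(x-1)/F_i(x)\to0\quad\text{as }x\to-\infty.
\end{equation}
Second, $\pi_i$ is continuous, unimodal and integrable, so it is bounded and vanishes at $\pm\infty$. Since $\Phi_{ij}(t)=1-E[F_i(\eps_j-t)]$, dominated convergence gives
\begin{equation}\label{eq:phi}
\Phi_{ij}'(t)=E[\pi_i(\eps_j-t)]>0,\qquad \Phi_{ij}'(t)\to0\quad\text{as }t\to\pm\infty.
\end{equation}

\begin{ex}[Plackett-Luce and Gaussian RUMs]\label{ex:pl}
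The Plackett-Luce model is $\rum(\pi)$ for the Gumbel density $\pi(x)=e^{-x-e^{-x}}$. Equivalently, positions are filled from the top, and when the set $T$ remains, $i\in T$ comes next with probability $e^{\theta_i}/\sum_{h\in T}e^{\theta_h}$. The Gumbel density is left-light because $(\ln\pi)'(x)=e^{-x}-1$. Gaussian densities are also left-light.
\end{ex}

A \emph{breaking} is a family $\mg=\{g_{kl}:1\le k<l\le m\}$ of non-negative weights, not all zero. We put $g_{kl}=0$ for $k\ge l$. The breaking is a \emph{weighted union of position-$k$ breakings} if there are numbers $c_k$ such that $g_{kl}=c_k$ for all $k<l$. It is \emph{uniform} if $g_{kl}$ is the same for all $k<l$.

Let $r_i$ be the position of $i$ in a ranking, and let $\kappa_{ij}$ be the average of $g_{r_ir_j}$ over the rankings in $P$. By the law of large numbers, under $\vec\theta$ it converges almost surely to
\[
\bar\kappa_{ij}(\vec\theta)=\gamma_{ij}(\vec\theta)\,p_{ij}(\vec\theta),\qquad\text{where}\quad\gamma_{ij}(\vec\theta)=E[\,g_{r_ir_j}\mid u_i>u_j\,].
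\]
Thus $\gamma_{ij}$ is the expected weight of a win of $i$ over $j$. We have $0<\gamma_{ij}\le\max_{k,l}g_{kl}$, because every ranking has positive probability.

\section{Composite Marginal Likelihood Methods}

A \emph{CML-weight vector} is a family $\mw=\{w_{ij}:i\ne j\}$ of non-negative weights. Its \emph{edges} are the pairs $\{i,j\}$ with $w_{ij}+w_{ji}>0$. It is \emph{connected} if these edges form a connected graph on the alternatives, and \emph{symmetric} if $w_{ij}=w_{ji}$ for all $i\ne j$. Zero weights are allowed, as in the introduction and Example~3 of \citet{ZX18}. The vector with all weights $1$ is denoted by $\mw_{\rm u}$.

\begin{dfn}[RBCML and consistency]
On a profile $P$, $\rbcml{\mg}{\mw}$ returns the set of maximizers, subject to $\theta_m=0$, of
\[
\cll(\vec\theta,P)=\sum_{i\ne j}\kappa_{ij}w_{ij}\ln p_{ij}(\vec\theta).
\]
It is \emph{consistent} if, for every ground truth $\vec\theta_0$ and every $\delta>0$, the probability that this set is nonempty and lies within distance $\delta$ of $\vec\theta_0$ tends to $1$ as $n\to\infty$.
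\end{dfn}

\section{Asymptotic Properties of RBCML}

We give one sufficient and one necessary condition for consistency, both in terms of the $\gamma_{ij}$.

\begin{lem}[Sufficient condition]\label{lem:suff}
In any RUM, if $\mw$ is connected and symmetric and $\gamma_{ij}(\vec\theta)=\gamma_{ji}(\vec\theta)$ for all $i\ne j$ and all $\vec\theta$, then $\rbcml{\mg}{\mw}$ is consistent.
\end{lem}

\begin{proof}
Almost surely, all $\kappa_{ij}$ converge to positive limits, and $q_{ij}=\kappa_{ij}/(\kappa_{ij}+\kappa_{ji})\to p_{ij}(\vec\theta_0)$. Take $n$ so large that all $\kappa_{ij}$ are positive. Because $\mw$ is symmetric, $-\cll(\vec\theta,P)$ equals, up to an additive term that does not depend on $\vec\theta$,
\[
D_n(\vec\theta)=\sum_{i<j}w_{ij}(\kappa_{ij}+\kappa_{ji})\,\kl\big(q_{ij}\,\|\,p_{ij}(\vec\theta)\big).
\]
Here $\kl(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}\ge2(q-p)^2$, by Pinsker's inequality.

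Because $\mw$ is connected and $\theta_m=0$, some edge has $|\theta_i-\theta_j|\ge\|\vec\theta\|_\infty/m$. Hence the continuous function $D_n$ tends to $\infty$ as $\|\vec\theta\|_\infty\to\infty$, and so it has a minimizer. Any minimizers $\vec\theta_n$ satisfy $D_n(\vec\theta_n)\le D_n(\vec\theta_0)\to0$. All terms of $D_n$ are non-negative, so $p_{ij}(\vec\theta_n)\to p_{ij}(\vec\theta_0)$ on every edge. Applying $\Phi_{ij}^{-1}$, the estimate of $\theta_i-\theta_j$ converges to its true value on every edge. By connectivity, $\vec\theta_n\to\vec\theta_0$.
\end{proof}

\begin{lem}[Necessary condition]\label{lem:nec}
If $\rbcml{\mg}{\mw}$ is consistent, then $\mw$ is connected. If moreover $\pi_i$ is left-light, then for all $\vec\theta$,
\begin{equation}\label{eq:foc}
\sum_{j\ne i}\Phi_{ij}'(\theta_i-\theta_j)\big(w_{ij}\gamma_{ij}(\vec\theta)-w_{ji}\gamma_{ji}(\vec\theta)\big)=0.
\end{equation}
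\end{lem}

\begin{proof}
If $\mw$ is not connected, then $\cll$ is unchanged when we shift the means in a component that does not contain $m$. The set of maximizers is then empty or unbounded, which contradicts consistency.

Fix any $\vec\theta_0$. By consistency and the law of large numbers, there is a sequence of profiles $P_n$ with maximizers $\vec\theta_n$ along which $\kappa\to\bar\kappa(\vec\theta_0)$ and $\vec\theta_n\to\vec\theta_0$. Passing to the limit in $\cll(\vec\theta_n,P_n)\ge\cll(\vec\theta,P_n)$ shows that $\vec\theta_0$ maximizes $\sum_{h\ne j}\bar\kappa_{hj}(\vec\theta_0)w_{hj}\ln p_{hj}(\vec\theta)$. By shift invariance it does so over all of $\R^m$. Setting the derivative in $\theta_i$ to zero gives \eqref{eq:foc} at $\vec\theta_0$.
\end{proof}

\section{Consistency of RBCML}

We first show that when a very strong alternative loses to one opponent, it is still unlikely to lose to another.

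\begin{lem}\label{lem:upset}
Let $i,j,h$ be distinct, let $\pi_i$ be left-light, and let $\theta_i=t$ and $\theta_j=\theta_h=0$. Then $\Pr(u_h>u_i\mid u_j>u_i)\to0$ as $t\to\infty$.
\end{lem}

\begin{proof}
Fix $M$. If $u_h>u_i$, then $u_h>M$ or $u_i\le M$. The event $\{u_j>u_i\}$ is independent of $u_h$ and contains $\{u_j>M+1\ge u_i\}$. Therefore
\[
\Pr(u_h>u_i\mid u_j>u_i)\le\Pr(\eps_h>M)+\frac{F_i(M-t)}{F_i(M+1-t)\Pr(\eps_j>M+1)}.
\]
By \eqref{eq:tail}, the last term tends to $0$ as $t\to\infty$. Now let $M\to\infty$.
\end{proof}

\begin{lem}[The identity]\label{lem:identity}
Let $\pi$ be left-light and let $\rbcml{\mg}{\mw}$ be consistent for $\rum(\pi)$. For all $k,s\ge1$ with $k+s\le m$, every alternative $i$, and every set $S$ of $s$ other alternatives,
\begin{equation}\label{eq:identity}
\Big(\sum_{j\in S}w_{ij}\Big)\frac{g_{k,k+1}+\cdots+g_{k,k+s}}{s}=\Big(\sum_{j\in S}w_{ji}\Big)g_{k,k+1}.
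\end{equation}
\end{lem}

\begin{proof}
Let $\theta_i=t$, and let $\theta_j=0$ for $j\in S$. Rank the members of $S\cup\{i\}$ among themselves, number their positions $k,\ldots,k+s$, and let $r'_h$ be the resulting position of $h$. For $j\in S$ define
\[
A_j(t)=E[\,g_{r'_ir'_j}\mid u_i>u_j\,],\qquad B_j(t)=E[\,g_{r'_jr'_i}\mid u_j>u_i\,].
\]
Give mean $L$ to $k-1$ of the remaining alternatives and mean $-L$ to the other $m-k-s$. Let $L\to\infty$ with $t$ fixed. With probability tending to $1$, we have $r_h=r'_h$ for all $h\in S\cup\{i\}$. For $j\in S$ the two conditioning events have positive probabilities that do not depend on $L$, so $\gamma_{ij}\to A_j(t)$ and $\gamma_{ji}\to B_j(t)$. The terms of \eqref{eq:foc} with $j\notin S$ tend to $0$, by \eqref{eq:phi} and the boundedness of the $\gamma$'s. Hence, for every $t$,
\begin{equation}\label{eq:block}
\sum_{j\in S}\Phi_{ij}'(t)\big(w_{ij}A_j(t)-w_{ji}B_j(t)\big)=0.
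\end{equation}

Now let $t\to\infty$, and let $\rho_j\in\{1,\ldots,s\}$ be the rank of $j$ within $S$. With probability tending to $1$, $i$ beats all of $S$, and then $(r'_i,r'_j)=(k,k+\rho_j)$. Conditionally on $u_j>u_i$, Lemma~\ref{lem:upset} shows that with probability tending to $1$, $i$ beats all of $S\setminus\{j\}$, and then $(r'_j,r'_i)=(k,k+1)$. So
\begin{equation}\label{eq:limits}
A_j(t)\to E[g_{k,k+\rho_j}],\qquad B_j(t)\to g_{k,k+1}.
\end{equation}

Finally we use, for the first time, that the densities are identical. It follows that $\Phi_{ij}'$, $A_j$ and $B_j$ do not depend on $j$, and that $\rho_j$ is uniformly distributed. Cancelling $\Phi'_{ij}(t)>0$ in \eqref{eq:block} and applying \eqref{eq:limits} gives \eqref{eq:identity}.
\end{proof}

\begin{coro}\label{coro:nec}
If $\pi$ is left-light and $\rbcml{\mg}{\mw}$ is consistent for $\rum(\pi)$, then $\mw$ is connected and symmetric, and $\mg$ is a weighted union of position-$k$ breakings.
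\end{coro}

\begin{proof}
By Lemma~\ref{lem:nec}, $\mw$ is connected, so some $w_{ij}$ is positive. Hence for each $1\le s\le m-1$ we can choose $i$ and $S$ so that the first factor in \eqref{eq:identity} is positive.

Take $k,s$ with $g_{k,k+s}>0$. With the above choice, the left side of \eqref{eq:identity} is positive, so $g_{k,k+1}>0$. For this $k$, \eqref{eq:identity} with $S=\{j\}$ gives $w_{ij}=w_{ji}$ for all $i\ne j$.

The sums of weights in \eqref{eq:identity} now cancel, so $g_{k,k+1}+\cdots+g_{k,k+s}=s\,g_{k,k+1}$ for all $k$ and $s$. Subtracting the equations for consecutive values of $s$ gives $g_{k,k+s}=g_{k,k+1}$.
\end{proof}

We can now prove the two parts of the characterization.

\begin{thm}[Zhao and Xia, Theorem 8]\label{thm:pl}
For the Plackett-Luce model, the consistent estimators $\rbcml{\mg}{\mw}$ are exactly those in which $\mw$ is connected and symmetric and $\mg$ is a weighted union of position-$k$ breakings.
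\end{thm}

\begin{proof}
The ``only if'' direction is Corollary~\ref{coro:nec}, since the Gumbel density is left-light.

For the ``if'' direction, let $g_{kl}=c_k$ for $k<l$, and let $T_k$ be the set of alternatives in positions $k,\ldots,m$. The event $r_i=k<r_j$ says that $i,j\in T_k$ and that $i$ is chosen from $T_k$. By Example~\ref{ex:pl},
\[
\bar\kappa_{ij}=e^{\theta_i}\sum_{k=1}^{m-1}c_k\,E\bigg[\frac{\mathbf 1\{i,j\in T_k\}}{\sum_{h\in T_k}e^{\theta_h}}\bigg].
\]
Dividing by $p_{ij}=e^{\theta_i}/(e^{\theta_i}+e^{\theta_j})$ gives an expression for $\gamma_{ij}$ that is symmetric in $i$ and $j$. So Lemma~\ref{lem:suff} applies.
\end{proof}

\begin{thm}[Zhao and Xia, Theorem 9]\label{thm:rum}
Let $\pi$ be even and left-light. For $\rum(\pi)$, the consistent estimators $\rbcml{\mg}{\mw}$ are exactly those in which $\mw$ is connected and symmetric and $\mg$ is uniform.
\end{thm}

\begin{proof}
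For the ``if'' direction, every $\gamma_{ij}$ equals the common weight of $\mg$, so Lemma~\ref{lem:suff} applies.

For the ``only if'' direction, put $g^*_{kl}=g_{m+1-l,\,m+1-k}$ and $w^*_{ij}=w_{ji}$. In a symmetric RUM, reversing all rankings in a sample $P$ from $\vec\theta_0$ gives a sample $P^*$ from $-\vec\theta_0$. Also $p_{ij}(-\vec\theta)=p_{ji}(\vec\theta)$, so the objective of $(\mg^*,\mw^*)$ at $(-\vec\theta,P^*)$ equals that of $(\mg,\mw)$ at $(\vec\theta,P)$. Hence $\rbcml{\mg^*}{\mw^*}$ is consistent too. Apply Corollary~\ref{coro:nec} to both estimators. It shows that $\mw$ is connected and symmetric, and that for $k<l$ the weight $g_{kl}$ depends only on $k$ and also only on $l$. Thus $g_{kl}=g_{km}=g_{1m}$.
\end{proof}

Zhao and Xia also state two theorems for $\mw_{\rm u}$. Their Theorem~6 is a special case of Theorem~\ref{thm:pl}. Their Theorem~7 allows different densities, and it follows from the equations already derived.

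\begin{thm}[Zhao and Xia, Theorem 7]\label{thm:mixed}
Let $\rum(\pi_1,\ldots,\pi_m)$ be symmetric, with at least one left-light density $\pi_i$. Then $\rbcml{\mg}{\mw_{\rm u}}$ is consistent exactly when $\mg$ is uniform.
\end{thm}

\begin{proof}
The ``if'' direction and the reversal argument in the proof of Theorem~\ref{thm:rum} apply unchanged. It remains to show that consistency forces $g_{k,k+s}=g_{k,k+1}$ for all $k$ and $s$. Suppose this fails for some $k$, and take the smallest $s$ for which it fails. Equations \eqref{eq:block} and \eqref{eq:limits} hold for the alternative $i$ and any set $S$ of $s$ others. By the minimality of $s$, for every $j\in S$,
\[
A_j(t)-B_j(t)\to\Pr(\rho_j=s)\,(g_{k,k+s}-g_{k,k+1}).
\]
These limits are nonzero and have the same sign. This contradicts \eqref{eq:block} for large $t$.
\end{proof}

\section{Summary and Future Work}

The conditions on $\mg$ and $\mw$ come from the single identity \eqref{eq:identity}, which also explains why the two models have different answers. A light left tail forces $g_{kl}$ to depend only on $k$, and a light right tail forces it to depend only on $l$. The Gumbel density has only the first property, while the Gaussian density has both. A natural next step is to find the analogue of \eqref{eq:identity} for noise that violates \eqref{eq:tail}, such as logistic noise.

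\section*{Appendix: Proofs of Companion Results}

The proof of the characterization is complete, and it uses nothing below. \citet{ZX18} also study strict log-concavity and asymptotic normality, and we record short arguments for both.

The first result is their Theorems~1 and~2. The classical transport proof of the Pr\'ekopa-Leindler inequality \citep[see][]{HM53,SW14} already gives strictness, so no description of the equality case is needed.

\begin{thm}[Preservation of strict log-concavity]
If $h>0$ is strictly log-concave on $\R^2$ and $I(y)=\int_\R h(x,y)\,dx$ is finite for all $y$, then $I$ is strictly log-concave. In particular, if $f,g>0$ are strictly log-concave on $\R$ and $f*g$ is finite, then $f*g$ is strictly log-concave.
\end{thm}

\begin{proof}
The function $\ln h$ is finite and concave, so $h$ is continuous. Fix $y_1\ne y_2$ and $0<\lambda<1$. For $\nu=1,2$ and $0<v<1$, define $x_\nu(v)$ by $\int_{-\infty}^{x_\nu(v)}h(x,y_\nu)\,dx=vI(y_\nu)$. Each $x_\nu$ is an increasing $C^1$ bijection from $(0,1)$ to $\R$, and $h(x_\nu,y_\nu)x_\nu'=I(y_\nu)$. Put $z=\lambda x_1+(1-\lambda)x_2$ and $y=\lambda y_1+(1-\lambda)y_2$. By strict log-concavity of $h$ and the inequality $z'\ge(x_1')^\lambda(x_2')^{1-\lambda}$,
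\[
I(y)=\int_0^1h(z,y)z'\,dv>\int_0^1\big(h(x_1,y_1)x_1'\big)^\lambda\big(h(x_2,y_2)x_2'\big)^{1-\lambda}dv=I(y_1)^\lambda I(y_2)^{1-\lambda}.
\]
For the convolution, take $h(x,y)=f(y-x)g(x)$. It is strictly log-concave because two distinct points of $\R^2$ differ in $x$ or in $y-x$.
\end{proof}

The second result is the limit law of their Theorem~5, for the estimators characterized above. The proof is the standard delta method.

\begin{thm}[Asymptotic normality]
Let $\vec\theta_n$ be an output of a consistent estimator in Theorem~\ref{thm:pl} or~\ref{thm:rum}. Let $H_0$ be the expected Hessian of $\cll$ at $\vec\theta_0$, and let $V$ be the covariance of $\nabla\cll(\vec\theta_0,R)$ for a single ranking $R$. Then $\sqrt n(\vec\theta_n-\vec\theta_0)\xrightarrow{d}N(0,H_0^{-1}VH_0^{-1})$.
\end{thm}

\begin{proof}
The density $\pi$ is bounded and unimodal, so $\pi'$ is integrable. Hence $\Phi=\Phi_{ij}$ has the continuous second derivative $\int\pi'(x)\pi(x-t)\,dx$. So $\nabla\cll$ is a $C^1$ function of $(\vec\theta,\kappa)$, linear in $\kappa$, and it vanishes at $(\vec\theta_0,\bar\kappa(\vec\theta_0))$ by \eqref{eq:foc}. Since $w_{ij}\gamma_{ij}=w_{ji}\gamma_{ji}$, the terms involving $\Phi''$ cancel in its derivative at that point, which is
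\[
H_0=-\sum_{i<j}w_{ij}\gamma_{ij}\frac{\Phi'(\theta_i-\theta_j)^2}{p_{ij}\,p_{ji}}\,(e_i-e_j)(e_i-e_j)^\top\quad\text{evaluated at }\vec\theta_0.
\]
Here $e_1,\ldots,e_{m-1}$ is the standard basis of $\R^{m-1}$ and $e_m=0$. This matrix is negative definite because $\mw$ is connected. By the implicit function theorem and consistency, with probability tending to $1$, $\vec\theta_n$ is a fixed $C^1$ function of $\kappa$. Linearizing this function gives $\sqrt n(\vec\theta_n-\vec\theta_0)=-H_0^{-1}\sqrt n\,\nabla\cll(\vec\theta_0,P)+o_p(1)$, and the central limit theorem finishes the proof.
\end{proof}

\end{document}
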